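\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\stend}{\hfill$\square$}
\newcommand{\pfend}{\hfill$\blacksquare$}

\begin{document}

\title{Closed-Loop Equilibria in Constrained Deterministic Linear Quadratic Mean Field Games: Exact Worst-Case Rate and Critical Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field control replaces a game among $N$ agents by a fixed point that a coordinator can compute and broadcast. This fixed point is known to generate an approximate Nash equilibrium. We ask whether it also describes the exact equilibria of agents that observe each other and react over time. We consider deterministic discrete-time linear dynamics, heterogeneous compact convex constraints, and a quadratic tracking cost with a fixed nonzero coupling gain in $[-1,1)$. For horizon $T\ge2$, we prove that the worst-case distance between a subgame perfect equilibrium and the mean field equilibrium, relative to the size of the data, is of order $N^{-1/2^{T-2}}$, with constants independent of $N$ and $T$. The upper bound holds almost surely for every agent in every equilibrium. The lower bound is attained by populations, depending on $N$ and $T$, whose equilibrium is unique. The mean field approximation is therefore uniformly valid over this class if and only if $\log_2\log N-T\to\infty$. We also give a production planning game with fixed, specially tuned data, in which one nonnegativity constraint turns an error of order $1/N$ at all horizons into an error of order at least $N^{-1/2^{T-2}}$ for one of the equilibria.
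\end{abstract}

\section{Introduction}

Large populations of self-interested dynamical systems arise in production planning, demand response and electric vehicle charging. Mean Field (MF) game theory \cite{hcm,ll} studies such populations under the premise that no single agent affects the aggregate. Grammatico, Parise, Colombino and Lygeros \cite{gpcl} brought this approach to deterministic agents with heterogeneous convex constraints. They gave decentralized iterations that find a fixed point of the aggregate response, and proved that this fixed point generates an $\mc O(1/N)$-Nash equilibrium. For Linear Quadratic (LQ) agents, their convergence conditions involve neither the constraints nor the horizon.

In \cite{gpcl} each agent commits to a whole trajectory. Agents that observe the population can instead revise their inputs, and can anticipate that the others will do the same. For the fixed point to predict their behavior, the exact equilibria of this \emph{closed-loop} game must lie near it. This is the closed-loop convergence problem.

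The main results on this problem rely on independent noise in the agents' dynamics \cite{cdll,lacker,cjr,jm}. In particular, \cite{cjr} proves convergence for displacement monotone games whose noise intensity vanishes more slowly than $N^{-1/2}$, and explains why the case without noise is out of reach of that theory. For games with few stages, the idea that uniqueness in every continuation game forces convergence goes back to Fudenberg and Levine \cite{fl}. To our knowledge, it has not been determined how large a deterministic constrained population must be, relative to its horizon, for the MF equilibrium to describe it.

In this paper we answer this question for the constrained LQ model of \cite{gpcl}, with nonzero coupling gain $\gamma\in[-1,1)$. In the worst case the population must be \emph{doubly exponential} in the horizon, however weak the coupling. Our contributions are as follows.
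\begin{itemize}
\item We prove that in every closed-loop equilibrium, including randomized and history-dependent ones, every agent is within relative distance $\mc O(N^{-2^{2-T}})$ of its MF trajectory.
\item We construct, for all $N\ge100$ and $T\ge2$, a population that has exactly one closed-loop equilibrium and attains this rate. The loss cannot be avoided by equilibrium selection.
\item We deduce that the critical horizon is $\log_2\log N$. At this horizon, a perturbation of the constraints of size $1/N$, measured with any fixed number of derivatives, can move the unique equilibrium by a constant.
\item We exhibit a fixed time-invariant game with box constraints in which some equilibrium attains the same rate.
\end{itemize}

Section~\ref{sec:example} introduces the last game as a motivating example. Section~\ref{sec:problem} formulates the general problem. Section~\ref{sec:main} states the main results and compares them with earlier work. Section~\ref{sec:application} returns to the example, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:tools} collects auxiliary estimates, Appendix~\ref{app:construction} builds the extremal populations, and Appendix~\ref{app:proofs} proves the main results.

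\subsection*{Notation}
$\Z[a,b]$ is the set of integers in $[a,b]$, and $\log$ is the natural logarithm. The standard Euclidean norm and inner product are $|x|$ and $x\cdot y$. The weighted norm $\|\cdot\|$ is defined in \eqref{eq:norm}; $\langle\cdot,\cdot\rangle$ and $\Proj$ are the associated inner product and projection. For a profile $a=(a^1,\dots,a^N)$, $(b,a^{-i})$ is the profile with $a^i$ replaced by $b$. Unless stated otherwise, $c$, $C$ and the constants in $\mc O(\cdot)$ are positive, depend on $\gamma$ only, and may change between occurrences.

\section{Production planning with two lead times as motivating example}\label{sec:example}

Consider an even number $N$ of firms. The state $s=(p,q)$ of a firm consists of the quantity in production and the quantity delivered. Its input $u=(a,v)$ consists of a regular order, delivered after two steps, and an express order, delivered after one:
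\begin{equation}\label{eq:exdyn}
p_{t+1}=a_t,\qquad q_{t+1}=p_t+v_t .
\end{equation}
With $z_t$ the average state, each firm minimizes
\begin{equation}\label{eq:excost}
\sum_{t=0}^{T-1}\Big(|s_{t+1}-\gamma(\eta+z_{t+1})|^2+r a_t^2+v_t^2\Big),
\end{equation}
where $\gamma\in(0,1)$, $r:=\gamma/16$ and $\eta:=\big(\frac{2+r}{\gamma}-\frac12,\,-\frac12\big)$. Half of the firms are \emph{regular suppliers}, with $u_t\in[0,2]\times\{0\}$ and $s_0=(1,1)$. The others are \emph{express suppliers}, with $u_t\in\{0\}\times[0,1]$ and $s_0=(0,0)$.

These data do not depend on $N$ or $T$, and they fall in the contractive case of \cite[Corollary~2]{gpcl}. In the MF equilibrium there are no express orders, and regular suppliers order $a_t=1$ for $t\le T-2$. The offset $\eta$ is tuned so that the bound $v\ge0$ is active with zero multiplier.

One firm can change the average by only $\mc O(1/N)$, so one may expect observation of the average to matter little. Section~\ref{sec:application} shows that this is correct if the bound $v\ge0$ is relaxed, and incorrect as the model stands.

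\section{Closed-loop deterministic mean field game with convex constraints}\label{sec:problem}

\subsection{Constrained linear quadratic game}

We use the model of \cite[Sections~II and~V-A]{gpcl}. Agent $i\in\Z[1,N]$ has a given initial state and satisfies
\begin{equation}\label{eq:dyn}
s^i_{t+1}=A^is^i_t+B^iu^i_t,\qquad s^i_{t+1}\in\mc S^i_{t+1},\quad u^i_t\in\mc U^i_t,\qquad t\in\Z[0,T-1],
\end{equation}
with compact convex constraint sets. Let $\mc Y^i$ be the compact convex set of its feasible trajectories $y=(s_1,\dots,s_T;u_0,\dots,u_{T-1})$. Given positive definite weights, put
\begin{equation}\label{eq:norm}
\|y\|^2:=\sum_{t=0}^{T-1}\big(s_{t+1}^\top Q_{t+1}s_{t+1}+u_t^\top R_tu_t\big).
\end{equation}
Let $\Pi$ be the orthogonal projection that sets the inputs to zero. We identify state sequences, including the constant sequence with value $\eta$, with elements of the range of $\Pi$. The cost of agent $i$ is
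\begin{equation}\label{eq:cost}
J(y^i,z):=\|y^i-\gamma(\eta+z)\|^2,\qquad z=\frac1N\sum_{j=1}^N\Pi y^j .
\end{equation}
A \emph{population} is a choice of the dynamics, initial states, constraints, weights and offset.

\begin{standing}[Coupling and size]
The gain satisfies $-1\le\gamma<1$, and the sets $\mc Y^i$ are nonempty. The number $D>0$ satisfies $\|\eta\|\le D$ and $\|y\|\le D$ for all $y\in\bigcup_i\mc Y^i$. \stend
\end{standing}

With bounded stage data, $D$ can be taken of order $\sqrt T$ for constant weights, and independent of $T$ for discounted weights. In the first case, a distance divided by $D$ is a root mean square error per stage, up to a constant.

\subsection{Information structure and closed-loop equilibria}

At time $t$ the agents observe all past inputs, and hence all current states. They then choose their inputs simultaneously. An input of agent $i$ is \emph{admissible} if, together with its past inputs, it can be completed to an element of $\mc Y^i$. A \emph{strategy} assigns to each admissible history, in a Borel measurable way, a probability distribution on the admissible inputs. Different agents randomize independently.

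\begin{definition}[Closed-loop equilibrium]
A strategy profile is a closed-loop equilibrium if it is subgame perfect: after no admissible history can an agent lower its expected cost by changing its own strategy. \stend
\end{definition}

This includes state-feedback Nash equilibria. In the \emph{open-loop} game, by contrast, each agent chooses $y^i\in\mc Y^i$ once and for all.

\subsection{Mean field equilibrium and the open-loop limit}

The optimal responses to a signal $z$ and the aggregation mapping are
\begin{equation}\label{eq:agg}
y^{i\star}(z):=\Proj_{\mc Y^i}\big(\gamma(\eta+z)\big),\qquad
\mc A(z):=\frac1N\sum_{i=1}^N\Pi y^{i\star}(z).
\end{equation}
The following standard fact serves as a benchmark.

\begin{proposition}\label{prop:open}
The mapping $\mc A$ has a unique fixed point $\bar z$. Put $\bar y^i:=y^{i\star}(\bar z)$. The open-loop game has a unique Nash equilibrium, and it satisfies $\max_i\|y^i-\bar y^i\|\le CD/N$ for every horizon. \stend
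\end{proposition}

We call $(\bar y^i)_{i=1}^N$ the \emph{MF equilibrium}. It is the profile computed by the iterations of \cite{gpcl}.

\section{The exact rate of the closed-loop mean field limit}\label{sec:main}

\subsection{Main results: Convergence rate and critical horizon}

Our first result bounds all closed-loop equilibria at once.

\begin{theorem}[Closed-loop convergence]\label{th:upper}
There is $C$, depending on $\gamma$ only, such that for all $N\ge1$, $T\ge2$ and all populations, the trajectories of every closed-loop equilibrium satisfy
\[
\max_{i\in\Z[1,N]}\|y^i-\bar y^i\|\le C\,D\,N^{-2^{2-T}}\qquad\text{almost surely.}
\]
\stend
\end{theorem}

No regularity of the strategies or of the constraint boundaries is needed. The exponents are $1,\frac12,\frac14,\dots$ for $T=2,3,4,\dots$. The next theorem shows that all of them are optimal, even when the equilibrium is unique.

\begin{theorem}[Sharpness with a unique equilibrium]\label{th:lower}
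Let $\gamma\ne0$. There is $c>0$, depending on $\gamma$ only, such that for all $N\ge100$ and $T\ge2$ some population has the following properties.
\begin{enumerate}
\item All agents have the same dynamics in $\R^5$, with $Q_t=R_t=I$, $\eta=0$ and $D=11$. The state constraints are redundant. Each input set is a point, a segment, or a linear image of
\begin{equation}\label{eq:curved}
\{(a,v): |a|\le1,\ h(a)\le v\le7\},
\end{equation}
where $h$ is convex and real analytic.
\item There is exactly one closed-loop equilibrium. It is pure, and each input is a real analytic function of one coordinate of the current average state.
\item Its average state at time $1$ satisfies $|z_1-\bar z_1|\ge c\,N^{-2^{2-T}}$. \stend
\end{enumerate}
\end{theorem}

For fixed $\gamma$, let $\mc E(N,T)$ be the supremum of $\operatorname{ess\,sup}\max_i\|y^i-\bar y^i\|/D$ over all populations, all valid bounds $D$ and all closed-loop equilibria.

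\begin{corollary}[Critical horizon]\label{cor:critical}
Let $\gamma\neq0$. For all $N\ge100$ and $T\ge2$,
\[
c\,N^{-2^{2-T}}\le\mc E(N,T)\le C\,N^{-2^{2-T}} .
\]
For horizons $T_N\ge2$, we have $\mc E(N,T_N)\to0$ if and only if $\log_2\log N-T_N\to\infty$. Both statements remain true if the supremum is restricted to populations with exactly one closed-loop equilibrium. \stend
\end{corollary}

Thus, for $N\ge100$, a guaranteed relative accuracy $\varepsilon$ requires $N\ge(c/\varepsilon)^{2^{T-2}}$, and $N\ge(C/\varepsilon)^{2^{T-2}}$ suffices.

The functions $h$ that we use for Theorem~\ref{th:lower} have uniformly bounded curvature, but their higher derivatives are large. Bounding finitely many of these derivatives does not change the threshold.

\begin{theorem}[Instability under smooth perturbations]\label{th:smooth}
Let $\gamma\ne0$, let $\ell\ge1$ be an integer, and let $\Gamma\ge0$. There is $c_*=c_*(\gamma,\ell,\Gamma)>0$ such that, for all sufficiently large $N$ and all $T\ge\log_2\log N-\Gamma$, there are two populations with properties 1) and 2) of Theorem~\ref{th:lower} that differ only in the functions $h$ at one time step, and satisfy the following.
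\begin{enumerate}
\item In the first, every $h$ equals $h_\circ(a)=\sqrt{40+\vartheta a^2}$ for one $\vartheta\in[1,4]$, and the equilibrium trajectories are exactly the MF trajectories.
\item In the second, every $h$ is within $1/N$ of $h_\circ$ in $C^\ell([-1,1])$, and $|z_1-\bar z_1|\ge c_*$. \stend
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{th:upper} does not assert that a closed-loop equilibrium exists; for general games with continuous actions, existence can fail \cite{hrr}. All our lower bounds construct the equilibrium explicitly. They are consistent with \cite[Theorem~1]{gpcl}: the MF equilibrium is still an approximate Nash equilibrium, but there may be no exact closed-loop equilibrium near it. \stend
\end{remark}

\subsection{Discussion on the amplification mechanism}

Suppose that the reaction of the others can change the cost of an agent by $\rho$. Since its cost is strongly convex, the agent will move by at most order $\sqrt\rho$ to influence that reaction. If a positive fraction of the agents do so, the average moves by order $\sqrt\rho$. This changes costs at first order, and so becomes the incentive available one step earlier. Theorem~\ref{th:upper} makes this recursion rigorous. A separate argument shows that no square root is lost at $T=2$.

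The difficulty in Theorem~\ref{th:lower} is that the reaction must be very steep in the average, and a steep reaction typically creates many equilibria. We let the reaction move on a \emph{circle}, at an angle proportional to the average input. Four groups of agents want it to point in four opposite pairwise directions. Their efforts cancel exactly in the angle, which gives uniqueness. They add up in two other coordinates of the average. The efforts are proportional to the derivative of the reaction, so those two coordinates again move on a circle, and the construction can be repeated.

\subsection{Discussion on earlier closed-loop convergence results}

The estimates in \cite{cdll,cjr,jm} and the compactness theorem in \cite{lacker} concern continuous-time games with idiosyncratic noise. In discrete time, \cite{hsy} proves convergence of Markov perfect equilibria for finite state spaces and short horizons. The paper \cite{ygh} studies the opposite direction of approximation. It shows that, when the dynamics depend on the population, an MF policy may need exponentially many agents in the horizon to be an approximate equilibrium. In our model that direction has no such loss.

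It is classical that small players need not be negligible under perfect observation, and that noise can make them so \cite{green,lp,sw}. An ergodic MF example with several limits is given in \cite{cr}. Sustaining cooperation over a finite horizon by a choice among terminal equilibria is due to Friedman and to Benoit and Krishna \cite{friedman,bk}. The rapid amplification of a very small incentive, when actions are continuous, is due to Conlon \cite{conlon}, in the setting of Radner's approximate equilibria \cite{radner}. Theorem~\ref{th:example} below combines these two ideas with a production game in the spirit of Saloner \cite{saloner}. They do not yield Theorem~\ref{th:lower}, where all agents optimize exactly and every subgame has a unique equilibrium. The cancellation of opposing efforts that we use there is familiar from tournaments \cite{lr}; its repetition through circular reactions appears to be new.

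\section{Application to production planning}\label{sec:application}

The populations of Theorem~\ref{th:lower} change with $N$ and $T$. If uniqueness is not required, the fixed game of Section~\ref{sec:example} already attains the rate. Let $p^{\rm av}_t$ be the average quantity in production. Its MF value is $1/2$ for $t\le T-1$.

\begin{theorem}[Effect of one constraint]\label{th:example}
Consider the game \eqref{eq:exdyn}--\eqref{eq:excost} with $\gamma\in(0,1)$. There are $c,C,N_0$, depending on $\gamma$ only, such that the following hold for all even $N\ge N_0$ and all $T\ge2$.
\begin{enumerate}
\item There is a pure closed-loop equilibrium, with inputs depending only on time and the current average state, such that
\[
p^{\rm av}_{t+1}-\tfrac12\ge c\,N^{-2^{t+2-T}}\qquad\forall t\in\Z[0,T-2].
\]
\item If the express suppliers' constraint $v\in[0,1]$ is replaced by $v\in[-1,1]$, then the MF equilibrium is unchanged, the closed-loop equilibrium is unique, and $|p^{\rm av}_{t+1}-\frac12|\le C/N$ for all $t\in\Z[0,T-2]$. \stend
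\end{enumerate}
\end{theorem}

In part 1), production exceeds its MF value by a fixed amount whenever $t\le T-2-\log_2\log N$. For example, the error at time $1$ tends to zero if $N\to\infty$ with $T$ fixed, by Theorem~\ref{th:upper}. It stays bounded away from zero if $T\to\infty$ first.

\section{Conclusion and Outlook}\label{sec:conclusion}

\subsection*{Conclusion}
We have determined, up to constants, the worst-case closed-loop error of the MF equilibrium in constrained deterministic LQ games. Table~\ref{tab} summarizes the results. Conditions that make the MF equilibrium unique and easy to compute at every horizon guarantee its closed-loop accuracy only at horizons below $\log_2\log N$.

\begin{table}[h]
\caption{Worst-case relative distance to the MF equilibrium, for $\gamma\in[-1,1)\setminus\{0\}$ and $T\ge2$.}\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Equilibrium & Distance & Vanishes when\\
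\midrule
Open-loop & $\mc O(1/N)$ & $N\to\infty$\\
Closed-loop & $\Theta(N^{-2^{2-T}})$ & $\log_2\log N-T\to\infty$\\
Closed-loop, when unique & $\Theta(N^{-2^{2-T}})$ & $\log_2\log N-T\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Outlook on extensions and applications}
Our lower bounds use designed populations, and we have not optimized their constants. We do not know whether the same amplification occurs for randomly drawn constraints, as in the simulations of \cite{gpcl}. We also do not know whether a game with data independent of $N$ can attain the rate with a unique equilibrium. Deterministic differential games, where agents react continuously, are not covered by our results.

\appendix

\subsection{Stability of aggregation mappings and open-loop games}\label{app:tools}

Rescaling the weights changes no equilibrium, so we take $D=1$ in this appendix. The sets $\mc Y^i$ may be arbitrary nonempty compact convex subsets of the unit ball. From now on,
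\[
\mu:=1-\max\{\gamma,0\}>0,\qquad \theta:=\gamma/N<1 .
\]

\begin{lemma}\label{lem:stab}
The mapping $\mc A$ is nonexpansive and has a unique fixed point $\bar z$. Moreover, $\|z-\bar z\|\le\mu^{-1}\|z-\mc A(z)\|$ for every signal $z$. \stend
\end{lemma}

\begin{IEEEproof}
Nonexpansiveness follows from $|\gamma|\le1$, and existence from Brouwer's theorem. Let $\Delta$ denote differences between the quantities associated with two signals. Projections are firmly nonexpansive, so $\|\Delta y^{i\star}\|^2\le\gamma\langle\Delta z,\Delta y^{i\star}\rangle$. If $\gamma\le0$, this gives $\langle\Delta z,\Delta y^{i\star}\rangle\le0$. If $\gamma>0$, it gives $\|\Delta y^{i\star}\|\le\gamma\|\Delta z\|$. In both cases $\langle\Delta z,\Delta z-\Delta\mc A\rangle\ge\mu\|\Delta z\|^2$, which implies the remaining claims.
\end{IEEEproof}

\begin{lemma}\label{lem:oneshot}
The open-loop game has exactly one Nash equilibrium in randomized strategies, and it is pure. Denote it by $(y^i)$, with average $z$. For all $i$,
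\begin{equation}\label{eq:oneshot}
\|y^i-y^{i\star}(z)\|\le\frac3N,\qquad
J(y^i,z)\le J(y^{i\star}(z),z)+\frac{18}{N^2},\qquad
\|z-\bar z\|\le\frac{3}{\mu N}.
\end{equation}
If only the set $\mc Y^i$ is changed, the changes in the equilibrium satisfy
\begin{equation}\label{eq:influence}
\|\Delta z\|\le\frac{\|\Delta y^i\|}{\mu N}.
\end{equation}
\stend
\end{lemma}

\begin{IEEEproof}
Since $I-\theta\Pi$ is invertible, each expected cost is strictly convex in the agent's own trajectory. Hence all equilibria are pure, and one exists by Brouwer's theorem. They are characterized by
\begin{equation}\label{eq:vi}
\big\langle(I-\theta\Pi)(y^i-\gamma(\eta+z)),\,y-y^i\big\rangle\ge0\qquad\forall y\in\mc Y^i,\ \forall i .
\end{equation}
Thus $y^i=\Proj_{\mc Y^i}(\gamma(\eta+z)+\chi^i)$, where $\chi^i:=\theta\Pi(y^i-\gamma(\eta+z))$ has norm at most $3/N$. This gives the first bound in \eqref{eq:oneshot}, and Lemma~\ref{lem:stab} gives the third. By convexity and \eqref{eq:vi},
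$J(y^i,z)-J(y^{i\star}(z),z)\le2\langle\chi^i,y^i-y^{i\star}(z)\rangle$, which gives the second.

Now compare two equilibria. If $\mc Y^j$ is the same in both, adding the two inequalities \eqref{eq:vi} gives
\[
(1-\theta)\|\Pi\Delta y^j\|^2+\|(I-\Pi)\Delta y^j\|^2\le(1-\theta)\gamma\langle\Delta z,\Pi\Delta y^j\rangle .
\]
As in Lemma~\ref{lem:stab}, it follows that $\langle\Delta z,\Pi\Delta y^j\rangle\le(1-\mu)\|\Delta z\|^2$. Substituting in $\|\Delta z\|^2=\frac1N\sum_j\langle\Delta z,\Pi\Delta y^j\rangle$ proves \eqref{eq:influence}. If no set is changed, we obtain $\Delta z=0$, and then $\Delta y^j=0$ for all $j$.
\end{IEEEproof}

We also use the Efron--Stein inequality \cite[Theorem~3.1]{blm}, applied in orthonormal coordinates. If $a^1,\dots,a^N$ are independent, $F$ and $F_1,\dots,F_N$ are bounded measurable vector functions of $a$, and $F_i$ does not depend on $a^i$, then
\begin{equation}\label{eq:es}
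\E\|F-\E F\|^2\le\sum_{i=1}^N\E\|F-F_i\|^2 .
\end{equation}

\subsection{Populations with circular reactions}\label{app:construction}

Let $\gamma\ne0$, $T\ge2$ and $N\ge\max\{100,2^{T+4}\}$. Then $|\theta|\le0.01$. Put
\[
g:=|\gamma|/10,\qquad e(\phi):=(\cos\phi,\sin\phi).
\]

States and inputs lie in $\R\times\R\times\R^2\times\R$. We take $s_0=0$, $\eta=0$, $Q_t=R_t=I$, and
\[
s_{t+1}=As_t+u_t,\qquad A(p,q,o,w):=(0,p,0,0).
\]
The state constraints are balls large enough to be redundant.

Choose disjoint cohorts $I_0,\dots,I_{T-1}\subset\Z[1,N]$ whose sizes $n_tN$ are multiples of $8$, with
\[
2^{-t-2}\le n_t\le2^{-t-1}.
\]
This is possible since $N\ge2^{T+4}$. Divide each cohort equally among the eight labels $(\lambda,\sigma)$ with $\lambda\in\{(\pm1,0),(0,\pm1)\}$ and $\sigma\in\{\pm1\}$. Then
\begin{equation}\label{eq:balance}
\sum_{i\in I_t}\lambda^i=0,\qquad\frac1N\sum_{i\in I_t}\lambda^i(\lambda^i)^\top=\frac{n_t}{2}I .
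\end{equation}
For $t\le T-2$ and $i\in I_t$, let
\[
\mc U^i_t:=\{a\,(\alpha_t,1,\lambda^i,0):|a|\le1\},\qquad
\mc U^i_{t+1}:=\{(0,0,\lambda^i,0)\}.
\]
For $i\in I_{T-1}$, let
\[
\mc U^i_{T-1}:=\{(0,a,a\lambda^i,\sigma^iv):|a|\le1,\ h_{\lambda^i}(a)\le v\le7\}.
\]
All other input sets are $\{0\}$. The numbers $\alpha_t\in(0,1/4]$ and the functions $h_\lambda$, with values in $(5,7)$, are chosen below. Only cohort $I_t$ has a choice at time $t$. All feasible trajectories have squared norm at most $102$, so $D=11$ is valid.

Define
\[
x_t:=\frac1N\sum_{i\in I_t}a^i,\qquad o_t:=\frac1N\sum_{i\in I_t}a^i\lambda^i,\qquad b_0:=0,\qquad b_{t+1}:=\alpha_tx_t .
\]
Along every history, $|x_t|\le1/2$, $|o_t|\le1/2$ and $|b_t|\le1/8$. By \eqref{eq:balance},
\begin{equation}\label{eq:averages}
z_{t+1}=(\alpha_tx_t,\,x_t+b_t,\,o_t,\,0)\quad(t\le T-2),\qquad
z_T=(0,\,x_{T-1}+b_{T-1},\,o_{T-1},\,\bar w),
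\end{equation}
where $\bar w:=\frac1N\sum_{i\in I_{T-1}}\sigma^iv^i$. In particular, $b_t$ is the first coordinate of $z_t$.

We propagate the following property backward in time.

\smallskip
\noindent$(\mathrm P_t)$ \emph{Every subgame starting at time $t$ has exactly one closed-loop equilibrium. It is pure, and its inputs at time $t$ are real analytic functions of $b_t$. Along it,
\[
x_t=k_tb_t,\qquad o_t=\rho_t\,e(\omega_tb_t+\phi_t),\qquad\sum_{j=t+1}^T|z_j|^2=P_tb_t^2+\mathrm{const},
\]
where all coefficients are independent of the history, $\rho_t\ge0$, $gn_t\le|k_t|\le1/6$ and $0\le P_t\le2$.}
\smallskip

The coefficients obtained below for time $t$ do not depend on $\alpha_0,\dots,\alpha_{t-1}$. We may therefore choose these numbers successively, in decreasing order of the index.

\begin{lemma}[Last stage]\label{lem:seed}
Let $\rho\ge0$ and $\omega>0$ satisfy
\begin{equation}\label{eq:seedcond}
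\rho(1+\omega)\le n_{T-1}|\gamma|/100 .
\end{equation}
There are convex real analytic functions $h_\lambda:[-1,1]\to(5,7)$ such that $(\mathrm P_{T-1})$ holds with $\rho_{T-1}=\rho$ and $\omega_{T-1}=\omega$. \stend
\end{lemma}

\begin{IEEEproof}
Write $n:=n_{T-1}\le1/4$ and $k:=n\gamma/8$. We prescribe the responses
\begin{equation}\label{eq:response}
a_\lambda(b):=\frac\gamma8\,b+\frac{2\rho}{n}\,\lambda\cdot e(\omega b).
\end{equation}
By \eqref{eq:seedcond}, $a_\lambda'/\gamma\in[0.105,0.145]$, so $a_\lambda$ is an analytic diffeomorphism of $\R$. Define $H_\lambda:\R\to\R$ by $H_\lambda(0)=40$ and
\begin{equation}\label{eq:H}
\big(1-\tfrac\theta2\big)H_\lambda'(a_\lambda(b))=\gamma(1-\theta)\big((1+k)b+\rho\,\lambda\cdot e(\omega b)\big)-(4-2\theta)a_\lambda(b).
\end{equation}
Differentiation gives
\[
\big(1-\tfrac\theta2\big)H_\lambda''(a_\lambda(b))=\frac{(1-\theta)\big(1+k+\rho\omega\,\lambda\cdot e'(\omega b)\big)}{a_\lambda'(b)/\gamma}-(4-2\theta).
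\]
The fraction lies in $[6.5,10]$, so $2\le H_\lambda''\le7$. Also $|a_\lambda(0)|\le0.02$ and $|H_\lambda'(a_\lambda(0))|\le0.1$. On $[-1,1]$ we therefore have $|H_\lambda'|\le8$ and $32\le H_\lambda\le48$. Hence $2H_\lambda H_\lambda''>(H_\lambda')^2$, and $h_\lambda:=\sqrt{H_\lambda}$ is convex with values in $(5,7)$.

Fix a history with $b_{T-1}=b$. Let each $i\in I_{T-1}$ choose $a^i=a_{\lambda^i}(b)\in(-1,1)$ and $v^i=h_{\lambda^i}(a^i)$. Since the labels are balanced, $x=kb$, $o=\rho\,e(\omega b)$ and $\bar w=0$. The last-stage cost of an agent with label $(\lambda,\sigma)$ is
\[
4a^2+2v^2-2\gamma\big(a(x+b+\lambda\cdot o)+\sigma v\bar w\big)+\gamma^2\big((x+b)^2+|o|^2+\bar w^2\big).
\]
We differentiate in the agent's own variables, including their effect on $x$, $o$ and $\bar w$. At $\bar w=0$, half the derivatives in $a$ and $v$ are
\[
(4-2\theta)a-\gamma(1-\theta)(x+b+\lambda\cdot o)\qquad\text{and}\qquad(2-\theta)v>0 .
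\]
By \eqref{eq:H}, the first plus $h_\lambda'(a)$ times the second is zero. These are the Karush--Kuhn--Tucker conditions of the agent's convex problem, so the profile is a Nash equilibrium. It is the only one, by Lemma~\ref{lem:oneshot} applied to the sets of trajectories consistent with the history. Finally, $|z_T|^2=(1+k)^2b^2+\rho^2$ and $gn\le|k|\le1/32$.
\end{IEEEproof}

\begin{lemma}[Backward step]\label{lem:step}
Let $t\le T-2$ and assume $(\mathrm P_{t+1})$. Choose $\alpha_t\in(0,1/4]$ and put $f_t:=\alpha_t\omega_{t+1}/N$. If $\rho_{t+1}\le1$ and $\rho_{t+1}f_t^2\le1$, then $(\mathrm P_t)$ holds, with
\begin{equation}\label{eq:recursion}
gn_t|f_t|\rho_{t+1}\le\rho_t\le|f_t|\rho_{t+1},\qquad\omega_t=Nf_tk_t .
\end{equation}
\stend
\end{lemma}

\begin{IEEEproof}
Drop the index $t$ from $\alpha,f,n,x,o,b$, and put $\Phi(x):=Nfx+\phi_{t+1}$. An agent in $I_t$ with direction $\lambda$ and choice $a$ has
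\[
s_{t+1}=u_t=a(\alpha,1,\lambda,0),\qquad s_{t+2}=(0,\alpha a,\lambda,0),
\]
and zero state afterwards. By \eqref{eq:averages} and $(\mathrm P_{t+1})$, its cost under the unique continuation is, up to a term independent of the choices at time $t$,
\begin{multline}\label{eq:reduced}
(4+3\alpha^2)a^2-2\gamma a(Kx+b+\lambda\cdot o)+\gamma^2\big(Lx^2+(x+b)^2+|o|^2\big)\\
-2\gamma\rho_{t+1}\,\lambda\cdot e(\Phi(x)),
\end{multline}
where $K:=1+\alpha^2(2+k_{t+1})$ and $L:=\alpha^2(1+P_{t+1})$.

The agent's choice enters $x$ with coefficient $1/N$ and $o$ with coefficient $\lambda/N$. Half the total derivative of \eqref{eq:reduced} in $a$ is thus
\begin{equation}\label{eq:foc}
Ma-\gamma\tilde Kx-\gamma(1-\theta)(b+\lambda\cdot o)-\gamma\rho_{t+1}f\,\lambda\cdot e'(\Phi(x)),
\end{equation}
where
\[
M:=4+3\alpha^2-\theta(K+1)\in[3.9,4.3],\qquad\tilde K:=K-\theta(1+L)\in[0.9,1.2].
\]
The total derivative of \eqref{eq:foc} in $a$ is at least $M-0.03-\rho_{t+1}f^2>2$. The cost is therefore strictly convex in $a$, whatever the others do, and no agent randomizes in equilibrium. The hypotheses also give $\rho_{t+1}|f|\le1$. Hence the terms of \eqref{eq:foc} other than $Ma$ have total absolute value below $3$, and every best response lies in $(-1,1)$. It follows that the equilibria at time $t$ are exactly the admissible profiles at which \eqref{eq:foc} vanishes for all $i\in I_t$.

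Sum these equations over $I_t$ and divide by $N$. By \eqref{eq:balance}, the oscillating terms cancel, and
\begin{equation}\label{eq:x}
x=k_tb,\qquad k_t:=\frac{n\gamma(1-\theta)}{M-n\gamma\tilde K}.
\end{equation}
Next multiply the equations by $\lambda^i$ before summing. This gives
\begin{equation}\label{eq:o}
o=\frac{n\gamma\rho_{t+1}f}{2M-n\gamma(1-\theta)}\,e'(\Phi(k_tb)).
\end{equation}
So $x$ and $o$ are determined, and then \eqref{eq:foc} determines every $a^i$. We have $n|\gamma|/5\le|k_t|\le n|\gamma|/3\le1/6$, and the denominator in \eqref{eq:o} lies in $[7,10]$.

Conversely, define $x$ and $o$ by \eqref{eq:x}--\eqref{eq:o}, and define $a^i$ by setting \eqref{eq:foc} to zero. Then $|x|,|o|\le1/2$, so $|a^i|<1$. The same two summations show that this profile has the aggregates $x$ and $o$. Hence exactly one equilibrium exists.

Since $\pm e'(\phi)=e(\phi\pm\pi/2)$, formula \eqref{eq:o} has the required form and gives \eqref{eq:recursion}. Finally, $|o|=\rho_t$ does not depend on $b$. Thus $\sum_{j>t}|z_j|^2=P_tb^2+\mathrm{const}$, with $P_t=Lk_t^2+(1+k_t)^2\le2$.
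\end{IEEEproof}

\begin{lemma}[Repeated square roots]\label{lem:roots}
Let $0<\varepsilon\le\varepsilon_0:=g^2/256$. Suppose that $(\mathrm P_\tau)$ holds for some $\tau\in\Z[1,T-1]$, with
\[
\rho_\tau=\varepsilon^{2^\tau},\qquad|\omega_\tau|\sqrt{\rho_\tau}\ge4N .
\]
Then $\alpha_{\tau-1},\dots,\alpha_0$ can be chosen so that $(\mathrm P_0)$ holds and the equilibrium satisfies $|z_1-\bar z_1|\ge g^2\varepsilon/64$. \stend
\end{lemma}

\begin{IEEEproof}
For $t\ge1$ we have $2^{t-1}\ge t$, and hence
\begin{equation}\label{eq:eps}
\varepsilon_0^{2^{t-1}}\le g^2\,4^{-t-3}.
\end{equation}
Suppose that $\rho_{t+1}\le\varepsilon^{2^{t+1}}$ and $|\omega_{t+1}|\sqrt{\rho_{t+1}}\ge4N$. Choose $\alpha_t:=N/(|\omega_{t+1}|\sqrt{\rho_{t+1}})\le1/4$, so that $|f_t|=\rho_{t+1}^{-1/2}$. Lemma~\ref{lem:step} applies and gives
\[
gn_t\sqrt{\rho_{t+1}}\le\rho_t\le\sqrt{\rho_{t+1}}\le\varepsilon^{2^t},\qquad
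|\omega_t|\ge\frac{Ngn_t}{\sqrt{\rho_{t+1}}}\ge\frac{N(gn_t)^2}{\rho_t}.
\]
If $t\ge1$, then \eqref{eq:eps} yields $|\omega_t|\sqrt{\rho_t}\ge Ng^24^{-t-2}\varepsilon^{-2^{t-1}}\ge4N$. The induction therefore reaches $t=0$, and
\[
\rho_0\ge\varepsilon\prod_{t\ge0}\big(g\,2^{-t-2}\big)^{2^{-t}}=g^2\varepsilon/64 .
\]

It remains to compare with the MF equilibrium. Write $\bar z_t=(\bar z_t^p,\bar z_t^q,\bar z_t^o,\bar z_t^w)$. The optimal response of $i\in I_0$ to $\bar z$ is
\[
a^i=\frac{\gamma\,(\alpha_0\bar z_1^p+\bar z_1^q+\alpha_0\bar z_2^q+\lambda^i\cdot\bar z_1^o)}{4+3\alpha_0^2},
\]
which lies in $(-1,1)$ by \eqref{eq:averages}. Multiplying by $\lambda^i/N$ and summing gives $\bar z_1^o=\frac{\gamma n_0}{2(4+3\alpha_0^2)}\bar z_1^o$. Thus $\bar z_1^o=0$, and $|z_1-\bar z_1|\ge|o_0|=\rho_0$.
\end{IEEEproof}

Every state at time $T$ has first coordinate zero. We may therefore extend the horizon by adding stages with input set $\{0\}$. All later states then vanish, and neither the costs nor the equilibria change.

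\subsection{Main proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:open}}
Rescale to $D=1$. Uniqueness is contained in Lemmas~\ref{lem:stab} and~\ref{lem:oneshot}. By \eqref{eq:oneshot}, $\|y^i-\bar y^i\|\le3/N+\|z-\bar z\|\le C/N$. \pfend

\subsection*{Proof of Theorem~\ref{th:upper}}
Rescale to $D=1$, fix $N$, and write $\mc E_T:=\mc E(N,T)\le2$. Fix a closed-loop equilibrium with horizon $T\ge2$. Let $a=(a^1,\dots,a^N)$ be its inputs at time $0$, which are independent.

\emph{Step 1: Fixing the first input.}
For an admissible first input $b$ of agent $i$, let $\mc Y^i(b)$ be the set of trajectories in $\mc Y^i$ that begin with $b$. Define
\[
w^i(b,z):=\Proj_{\mc Y^i(b)}\big(\gamma(\eta+z)\big),\qquad G^i(b,z):=J(w^i(b,z),z).
\]
The map $w^i(b,\cdot)$ is nonexpansive. Since $G^i$ is a squared distance to a convex set,
\begin{equation}\label{eq:grad}
\nabla_zG^i(b,z)=2\gamma\Pi\big(\gamma(\eta+z)-w^i(b,z)\big).
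\end{equation}
This gradient is $2$-Lipschitz in $z$, and has norm at most $6$ on the unit ball.

Let $\mc A_a$ be the aggregation mapping of the sets $\mc Y^i(a^i)$, and let $\zeta(a)$ be its fixed point. The cost is a sum over time. Hence $w^i(a^i,\zeta(a))$ consists of the first step followed by the MF equilibrium of the remaining game.

Changing one entry of $a$ changes $\mc A_a$ by at most $2/N$. By Lemma~\ref{lem:stab}, it changes $\zeta(a)$ by at most $2/(\mu N)$. Put $\hat z:=\E\zeta(a)$. By \eqref{eq:es},
\begin{equation}\label{eq:nu}
\nu^2:=\E\|\zeta(a)-\hat z\|^2\le C/N .
\end{equation}
Let $b^i_*$ be the first input of $y^{i\star}(\hat z)$, so that $w^i(b^i_*,\hat z)=y^{i\star}(\hat z)$. Put $d^i(b):=\|w^i(b,\hat z)-y^{i\star}(\hat z)\|$. The projection inequality gives
\begin{equation}\label{eq:growth}
G^i(b,\hat z)-G^i(b^i_*,\hat z)\ge d^i(b)^2 .
\end{equation}
Let $V^i(b)$ be the expected cost of agent $i$ if it uses $b$ at time $0$ and then follows its equilibrium strategy. In equilibrium $\E V^i(a^i)\le\inf_bV^i(b)$, and hence
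\begin{equation}\label{eq:best}
V^i(a^i)\le V^i(b^i_*)\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: From approximate optimality to the MF equilibrium.}
Suppose that $\nu\le\delta$, and that $d^i(a^i)\le\delta$ almost surely for all $i$. We claim that
\begin{equation}\label{eq:closing}
\max_i\|w^i(a^i,\zeta(a))-\bar y^i\|\le C\delta\qquad\text{almost surely.}
\end{equation}
Indeed, $\|\mc A_a(\hat z)-\mc A(\hat z)\|\le\delta$ almost surely. Since $\hat z=\E\mc A_a(\zeta(a))$, we obtain $\|\hat z-\mc A(\hat z)\|\le\nu+\delta\le2\delta$. Consequently $\|\hat z-\mc A_a(\hat z)\|\le3\delta$ almost surely. Lemma~\ref{lem:stab} gives $\|\hat z-\bar z\|\le2\delta/\mu$ and $\|\hat z-\zeta(a)\|\le3\delta/\mu$. The claim follows from
\[
\|w^i(a^i,\zeta(a))-\bar y^i\|\le\|\zeta(a)-\hat z\|+d^i(a^i)+\|\hat z-\bar z\| .
\]

\emph{Step 3: Horizon two.}
Let $T=2$. After any first inputs $a$, the agents play the open-loop game with sets $\mc Y^i(a^i)$. Let $y^i(a)$ and $z(a)$ be its equilibrium and average. By \eqref{eq:oneshot},
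\begin{equation}\label{eq:last}
\|y^i(a)-w^i(a^i,z(a))\|\le3/N,\qquad\|z(a)-\zeta(a)\|\le C/N .
\end{equation}
Fix $i$ and $b$. Write
\[
d:=d^i(b),\qquad\delta_0:=\nu+1/N,\qquad Z:=z(b,a^{-i}),\qquad Z_*:=z(b^i_*,a^{-i}).
\]
Both $Z$ and $Z_*$ are within $C/N$ of $\zeta(a)$. Thus $Z-\hat z$ and $Z_*-\hat z$ have $L^2$ norm at most $C\delta_0$. By \eqref{eq:last},
\[
\|y^i(b,a^{-i})-y^i(b^i_*,a^{-i})\|\le d+\|Z-\hat z\|+\|Z_*-\hat z\|+6/N .
\]
Hence \eqref{eq:influence} gives
\begin{equation}\label{eq:ZZ}
\big(\E\|Z-Z_*\|^2\big)^{1/2}\le C(d+\delta_0)/N .
\end{equation}
We have $V^i(b)\ge\E G^i(b,Z)$. By \eqref{eq:oneshot}, \eqref{eq:grad} and \eqref{eq:ZZ},
\[
V^i(b^i_*)\le\E G^i(b^i_*,Z_*)+18/N^2\le\E G^i(b^i_*,Z)+C(d+\delta_0)/N .
\]
By \eqref{eq:grad}, the gradient of $G^i(b,\cdot)-G^i(b^i_*,\cdot)$ at $z$ has norm at most $2d+4\|z-\hat z\|$. Together with \eqref{eq:growth} and $1/N\le\delta_0$, this yields
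\[
V^i(b)-V^i(b^i_*)\ge d^2-C\delta_0d-C\delta_0^2 .
\]
Now \eqref{eq:best} implies $d^i(a^i)\le C\delta_0$ almost surely.

Apply \eqref{eq:es} with $F=z(a)$ and $F_i=z(b^i_*,a^{-i})$. Using \eqref{eq:ZZ} conditionally on $a^i$, and then \eqref{eq:nu}, we get
\[
\E\|z(a)-\E z(a)\|^2\le C\delta_0^2/N\le C/N^2 .
\]
By \eqref{eq:last}, it follows that $\nu\le C/N$. So $\delta_0\le C/N$, and Step~2 applies with $\delta=C/N$. Combining \eqref{eq:closing} and \eqref{eq:last} proves $\mc E_2\le C/N$.

\emph{Step 4: Longer horizons.}
Let $T\ge3$. After any admissible first inputs $a'$, the continuation is a closed-loop equilibrium with horizon $T-1$, for which $D=1$ is valid. Hence each realized trajectory is almost surely within $\mc E_{T-1}$ of $w^j(a'^j,\zeta(a'))$, and the average is within $\mc E_{T-1}$ of $\zeta(a')$. Uniformly in $b$, it follows that
\begin{align*}
V^i(b)&=\E G^i\big(b,\zeta(b,a^{-i})\big)+\mc O(\mc E_{T-1})\\
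&=\E G^i(b,\zeta(a))+\mc O(\mc E_{T-1}+1/N)\\
&=G^i(b,\hat z)+\mc O(\mc E_{T-1}+1/N).
\end{align*}
In the last line, the first-order term of the expansion at $\hat z$ has mean zero, and the expected remainder is at most $\nu^2\le C/N$.

By \eqref{eq:nu}, \eqref{eq:growth} and \eqref{eq:best}, Step~2 applies with $\delta=C\sqrt{\mc E_{T-1}+1/N}$. Since $\mc E_{T-1}\le2$, we obtain
\[
\mc E_T\le\mc E_{T-1}+C\sqrt{\mc E_{T-1}+1/N}\le C_1\sqrt{\mc E_{T-1}+1/N},
\]
where $C_1$ depends on $\gamma$ only. Choose $C_2\ge\max\{1,2C_1^2\}$, depending on $\gamma$ only, with $\mc E_2\le C_2/N$. If $\mc E_{T-1}\le C_2N^{-2^{3-T}}$, then
\[
\mc E_T\le C_1\sqrt{2C_2}\,N^{-2^{2-T}}\le C_2N^{-2^{2-T}} .
\]
The theorem follows by induction. \pfend

\subsection*{Proof of Theorem~\ref{th:lower}}
First let $N\ge2^{T+4}$. In the construction of Appendix~\ref{app:construction}, take
\[
\varepsilon:=\varepsilon_0N^{-2^{2-T}},\qquad\rho:=\varepsilon^{2^{T-1}},\qquad\omega:=4N/\sqrt\rho .
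\]
By \eqref{eq:eps} with $t=T-1$,
\[
\rho(1+\omega)\le8N\sqrt\rho=8\varepsilon_0^{2^{T-2}}\le8g^24^{-T-2}\le n_{T-1}|\gamma|/100 .
\]
Lemma~\ref{lem:seed} gives $(\mathrm P_{T-1})$. Lemma~\ref{lem:roots} with $\tau=T-1$ then proves all the assertions.

If $N<2^{T+4}$, use the horizon $T':=\lfloor\log_2N\rfloor-4\ge2$ and add idle stages. This suffices, because $N^{-2^{2-T'}}\ge N^{-128/N}$ is bounded below by a positive absolute constant. \pfend

\subsection*{Proof of Corollary~\ref{cor:critical}}
For the populations of Theorem~\ref{th:lower}, $\max_i\|y^i-\bar y^i\|\ge|z_1-\bar z_1|$. The two bounds therefore follow from Theorems~\ref{th:upper} and~\ref{th:lower}, also under the restriction to unique equilibria. The criterion for convergence follows from
\[
N^{-2^{2-T}}=\exp\big(-4\cdot2^{\log_2\log N-T}\big).
\]
\pfend

\subsection*{Proof of Theorem~\ref{th:smooth}}
Increasing $\Gamma$ strengthens the statement, so assume $\exp(-2^\Gamma)\le\varepsilon_0$. By adding idle stages, it suffices to treat $T=\lfloor\log_2\log N-\Gamma\rfloor$. Then $n_t\ge1/(2\log N)$ for all $t$. Throughout, $N$ is large in terms of $\gamma,\ell,\Gamma$.

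Apply Lemma~\ref{lem:seed} with $\omega=N^2$ and $\rho=N^{-2\ell-2}$. Going backward in time, choose $\alpha_t=1/4$ as long as $|\omega_{t+1}|\sqrt{\rho_{t+1}}<4N$. This condition holds at $t=T-2$, and it implies $\rho_{t+1}f_t^2<1$.

In this phase, $f_{T-2}=N/4$, and each further step multiplies $|f_t|$ by a factor between $c/\log N$ and $1$. Thus $N^{1/2}\le|f_t|\le N$ during the first $8\ell+8$ steps, or until the phase ends if that is earlier. Lemma~\ref{lem:step} applies at each of these steps and gives
\[
N^{1/4}\rho_{t+1}\le\rho_t\le1/|f_t|\le N^{-1/2}.
\]
After $8\ell+8$ steps, the first inequality would give an amplitude of at least $1$, contradicting the last. So the phase ends at an index $\tau$ with $1\le T-8\ell-8\le\tau\le T-2$, where
\[
|\omega_\tau|\sqrt{\rho_\tau}\ge4N,\qquad N^{-2\ell-2}\le\rho_\tau\le N^{-1/2}.
\]
Put $\varepsilon:=\rho_\tau^{2^{-\tau}}$. Since $2^\Gamma\le2^{-T}\log N\le2^{\Gamma+1}$,
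\[
\exp\big(-(2\ell+2)2^{8\ell+\Gamma+9}\big)\le\varepsilon\le N^{-2^{-T}}\le\varepsilon_0 .
\]
Lemma~\ref{lem:roots} completes the second population, with $|z_1-\bar z_1|\ge c_*$.

For the first population, keep all $\alpha_t$ and set $\rho=0$. By \eqref{eq:H}, $H_\lambda(a)=40+\vartheta a^2$, with $\vartheta\in[1,4]$ independent of $\lambda$. Lemma~\ref{lem:step} applies at every stage, with $\rho_t=0$. Since $b_0=0$, every $a^i$ is zero in the unique equilibrium, and $z=0$. Each agent then follows its feasible trajectory of least norm, which is its optimal response to $z=0$. This is the MF equilibrium.

Finally, we compare the boundaries. The functions \eqref{eq:response} of the two populations differ by $\mc O(N^{-2}\log N)$ in $C^\ell(\R)$, and one of them is $b\mapsto\gamma b/8$. Their inverses therefore differ by the same order in $C^\ell(\R)$, with a constant that also depends on $\ell$. Substitute $\rho\,\lambda\cdot e(\omega b)=\frac n2\big(a_\lambda(b)-\gamma b/8\big)$ in \eqref{eq:H}. This expresses $H_\lambda'(a)$ as a linear combination of $a$ and $a_\lambda^{-1}(a)$, with bounded coefficients that do not depend on $\rho$. Since $H_\lambda(0)=40$ and $H_\lambda\ge32$ on $[-1,1]$, we conclude that $h_\lambda-h_\circ$ is $o(1/N)$ in $C^\ell([-1,1])$. \pfend

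\subsection*{Proof of Theorem~\ref{th:example}}
Throughout, $N$ is large in terms of $\gamma$. For $t\in\Z[0,T-2]$, call the variables $(a_t,p_{t+1},v_{t+1},q_{t+2})$ \emph{lot $t$}. The cost is a sum over the lots and two remaining terms, involving $(v_0,q_1)$ and $(a_{T-1},p_T)$. Each remaining term defines a one-stage game that does not depend on the history, and has a unique equilibrium by Lemma~\ref{lem:oneshot}.

\emph{Step 1: One lot.}
Write the regular orders as $a^i=1+d^i$, and put $\xi:=\frac1N\sum_id^i$, summing over the regular suppliers. Then $p^{\rm av}_{t+1}=\frac12+\xi$. Let $W$ be the average delivery minus $\frac12$. Up to a term it does not control, an express supplier pays $v^2+(v-\gamma W)^2$, where $W$ depends on $v$ with coefficient $1/N$. Put
\[
\kappa:=\frac{1-\theta}{2-\theta},\qquad m:=\frac1{1-\kappa\gamma/2}\in(1,4/3).
\]
The first-order conditions show that the equilibrium of the express suppliers, which is unique by Lemma~\ref{lem:oneshot}, is
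\begin{equation}\label{eq:express}
v=\kappa\gamma\max\{W(\xi),0\},\qquad W(\xi)=\max\{\xi,m\xi\}.
\end{equation}
A regular supplier pays $r(1+d)^2+(d-1-r-\gamma\xi)^2+(1+d-\gamma W)^2$. Up to a constant, this equals
\begin{equation}\label{eq:lot}
F(d,\xi):=rd^2+(d-\gamma\xi)^2+(d-\gamma W(\xi))^2-2\gamma\psi(\xi),\qquad\psi(\xi):=W(\xi)-(1+r)\xi .
\end{equation}
Freezing $\xi=W=0$ shows that $d=v=0$ is the MF equilibrium of the lot.

As $N\to\infty$, $m\to(1-\gamma/4)^{-1}>1+4r$. Hence $\psi(\xi)\ge3r\xi$ for $\xi\ge0$, whereas $\psi(\xi)=r|\xi|$ for $\xi\le0$.

\emph{Step 2: Two equilibria of one lot.}
On the branch $W=j\xi$, where $j\in\{1,m\}$, half the total derivative of $F$ in the supplier's own $d$ is
\begin{equation}\label{eq:lotfoc}
rd+(1-\theta)(d-\gamma\xi)+(1-\theta j)(d-\gamma j\xi)-\theta(j-1-r).
\end{equation}
At a symmetric profile, $\xi=d/2$, and \eqref{eq:lotfoc} vanishes at $d=\theta(j-1-r)/\Lambda_j$, where
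\[
\Lambda_j:=r+(1-\theta)(1-\gamma/2)+(1-\theta j)(1-\gamma j/2).
\]
Denote the solutions for $j=1$ and $j=m$ by $d_-<0$ and $d_+>0$. Each lies on its own branch and has absolute value between $c/N$ and $C/N$. Since $0<\Lambda_m\le\Lambda_1$, we have $d_+\ge3|d_-|$.

Both symmetric profiles are equilibria of the lot. Among deviations that preserve the sign of $\xi$, this follows from convexity. A deviation $d'$ that changes the sign must satisfy $|d'-d_\pm|\ge N|d_\pm|/2\ge c$. It leaves $|\xi|\le C/N$, and so costs at least $rd'^2-C/N\ge c$. The equilibrium cost is $\mc O(1/N)$.

\emph{Step 3: Rewards and gains from deviation.}
Let $\bar F(d):=F(d,d/2)$, and let $d_+\le d\le\gamma r/3$. From \eqref{eq:lot}, $\bar F(d)\le3d^2-3\gamma rd\le-2\gamma rd$ and $\bar F(d_-)\ge-\gamma r|d_-|$. Therefore
\begin{equation}\label{eq:reward}
\bar F(d_-)-\bar F(d)\ge\gamma rd .
\end{equation}
If one supplier deviates from the symmetric profile $d$ to $d'$, its cost in the lot is at least
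\begin{equation}\label{eq:gain}
rd'^2-2\gamma\psi(d/2)-\frac{C(|d'|+d)}N\ \ge\ \bar F(d)-3d^2-\frac{Cd}N-\frac C{N^2}\ \ge\ \bar F(d)-C_3d^2 .
\end{equation}
Here we used that $\psi$ is Lipschitz and that $d\ge c/N$. The constant $C_3$ depends on $\gamma$ only.

\emph{Step 4: The equilibrium.}
Put $\beta:=\gamma r\min\{1/3,1/C_3\}$, $d_{T-2}:=d_+$, and $d_t:=\sqrt{\beta d_{t+1}}$ for $t\le T-3$. Then $d_+\le d_t\le\beta$, and
\begin{equation}\label{eq:dt}
d_t=\beta\,(d_+/\beta)^{2^{t+2-T}}\ge c\,N^{-2^{t+2-T}} .
\end{equation}
At each time $t$, express suppliers use \eqref{eq:express} with $\xi=p^{\rm av}_t-\frac12$. Regular suppliers use $d_0$ at time $0$. At $t\in\Z[1,T-2]$ they use $d_t$ if $p^{\rm av}_t=(1+d_{t-1})/2$, and $d_-$ otherwise. At time $T-1$ they play the one-stage equilibrium.

Since the horizon is finite, it suffices to check deviations at a single time. Express orders and the regular orders at time $T-1$ affect no later decision, and are optimal by construction. At time $T-2$, Step~2 applies. Now let $t\le T-3$.

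Suppose that $d_t$ is prescribed. By \eqref{eq:gain}, a deviation gains at most $C_3d_t^2\le\gamma rd_{t+1}$ in lot $t$. It switches all later lots to $d_-$, which by \eqref{eq:reward} loses at least $\gamma rd_{t+1}$.

Suppose that $d_-$ is prescribed. A single supplier can only produce $|\xi|\le C/N$, whereas $d_t\ge cN^{-1/2}$. So it cannot change the later lots, and by Step~2 it cannot gain in the current one.

The profile is therefore a closed-loop equilibrium. Along it $p^{\rm av}_{t+1}-\frac12=d_t/2$, and \eqref{eq:dt} proves part 1).

\emph{Step 5: The relaxed constraint.}
Let $v\in[-1,1]$. The MF equilibrium is unchanged, because $v=0$ is the unconstrained optimal response to $W=0$. The equilibrium of the express suppliers is now $v=\kappa\gamma W$, with $W=m\xi$ for all $\xi$. Each regular supplier then has a strictly convex quadratic cost in each lot, with half derivative \eqref{eq:lotfoc} for $j=m$. The Jacobian of these derivatives is symmetric. Its eigenvalues are $\Lambda_m$ on constant vectors and $r+2-\theta-\theta m$ on their orthogonal complement. Both are positive, so $d_+$ is the only equilibrium of the lot. By backward induction, every closed-loop equilibrium plays $d_+$ in every lot, after every history, and this profile is an equilibrium. Since $d_+\le C/N$, part 2) follows. \pfend

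\end{document}
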